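\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\begin{document}

\title{Rate-loss limit of quantum cryptography with laser light and linear-optical receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the optimal rate-loss scaling of quantum key distribution when the sender emits coherent states and keeps only classical data, and the receiver is built from linear optics, photon counters and homodyne detectors. We allow any modulation, optical storage, feedforward and two-way classical communication. For small transmission $\tau$, the capacity is $\tau/\ln 4\simeq 0.72\tau$ bits per mode to leading order. This is \textit{half} of the repeaterless bound, and a single feedback message achieves it. The same limit holds for arbitrary destructive measurements on $b$ modes at a time, and for an arbitrary collective measurement made before any communication on independent blocks of $b$ pulses, provided that $b\tau\ln(1/\tau)\rightarrow 0$. For Gaussian modulation and a measurement made before any communication, we find the exact capacity at every transmission and energy: no collective measurement beats heterodyne detection.
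\end{abstract}

\maketitle

Almost every implementation of quantum key distribution (QKD) has two ingredients, a lossy optical link and a laser \cite{Review}. The limits set by the first are well understood. Pirandola, Garc\'{\i}a-Patr\'{o}n, Braunstein and Lloyd \cite{PGBL} showed that a pure-loss channel of transmission $\tau$ yields $-\log_2(1-\tau)\simeq 1.44\tau$ secret bits per use, with entangled inputs and a single feedback classical communication (CC). After the converse of Ref.~\cite{TGW}, this rate was proven optimal among all two-way assisted protocols \cite{PLOB}, and the energy-constrained capacity is now known as well \cite{Energy}. The limits set by the laser are much less clear. Gaussian-modulated coherent states with reverse reconciliation \cite{RR,Het,Collective} reach only half of the repeaterless bound at high loss \cite{PLOB,Usenko}. Photon counting can outperform homodyne detection in some regimes \cite{Hybrid}, and single-mode Gaussian measurements have been optimized for entangled sources \cite{Ortolano}. To our knowledge, no converse has told us whether the missing factor of two can be recovered by better constellations, adaptive detectors or interactive post-processing.

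In this paper we prove that it cannot, for any receiver made of linear optics, photon counters and homodyne detectors. This class contains the decoy-state, differential-phase-shift and coherent-one-way protocols, as well as the usual continuous variable protocols with coherent states. Our upper bound is explicit, and fixes the capacity of the class to within $0.35\%$ beyond $20$ dB of loss. We then obtain the same high-loss limit for arbitrary destructive measurements on blocks of modes, and for arbitrary collective measurements that precede all CCs when the modulation is independent between blocks. In both cases the blocks must be short compared with $1/[\tau\ln(1/\tau)]$. Finally, we solve the optimization over the receiver's measurements that was posed in Ref.~\cite{PGBL}, in the case of Gaussian-modulated coherent states and pure loss. This requires a new inequality for the Wehrl entropy. The achievable rates are known in all three cases, and our contribution is the converses.

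Let us consider a pure-loss channel with $0<\tau<1$, one use being the transmission of one bosonic mode. If the sender (Alice) emits a coherent state $|\alpha\rangle$, the eavesdropper (Eve) and the receiver (Bob) get the product state
\begin{equation}
|x\rangle_E\otimes|\sqrt{\kappa}\,x\rangle_B,\quad x:=\sqrt{1-\tau}\,\alpha,\quad \kappa:=\frac{\tau}{1-\tau}.
\label{dilation}
\end{equation}
Upper bounds proven against this attack also hold when security against general attacks is required. From now on, entropies and rates are in nats, and $g(u):=(u+1)\ln(u+1)-u\ln u$.

In a \textit{coherent-state protocol}, Alice holds only a private classical variable $X$. Each of her $n$ amplitudes, each of her CCs and her final key $S_A$ is a function of $X$ and of the current public transcript $T$. Mixtures of coherent states, such as phase-randomized pulses, are included by enlarging $X$. Bob holds his quantum systems and a classical record $Y$, which contains his private randomness and his measurement outcomes. His settings, his CCs and his key $S_B$ are functions of $Y$ and $T$. A protocol has finitely many steps, and $Y$ and $T$ have finite alphabets of any size, so that detectors are read with arbitrary finite resolution. Eve keeps $T$ and all the modes $E$. A rate $R$ is achievable if, for $n\rightarrow\infty$, the state of $S_AS_BTE$ approaches in trace distance a uniform common key of $nR$ nats that is independent of $TE$.

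We say that Bob has a \textit{$b$-mode receiver} if he is limited to the following operations, applied adaptively and in any order. He can store modes, add ancillary modes in coherent states, and apply displacements and passive linear optics to any number of modes. He can also apply an arbitrary positive operator-valued measure (POVM) to at most $b$ modes, which are thereby destroyed. The receiver is \textit{standard} if each POVM is a photon counter or a homodyne detector, followed by any classical processing. Heterodyne detection, threshold detectors, inefficiencies and dark counts are special cases. Optimizing over all coherent-state protocols with these receivers, we define the capacities $K_b(\tau)$ and $K_{\mathrm{st}}(\tau)$. There is no restriction on Alice's energy or on the correlations between her pulses, and CCs may be exchanged in both directions at any time.

A lower bound comes from the protocol of Ref.~\cite{Het}. Alice draws independent circular Gaussian amplitudes with $\mathbb{E}|\alpha|^2=N$, and Bob heterodynes and sends a single feedback CC. The rate is \cite{Collective,DW}
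\begin{equation}
R(\tau,N)=\ln(1+\tau N)-g[(1-\tau)N]+g(\mu),
\label{RN}
\end{equation}
where $\mu:=(1-\tau)N/(1+\tau N)$. For $N\rightarrow\infty$ it tends to
\begin{equation}
R(\tau)=\frac{1}{\tau}\ln\frac{1}{1-\tau}-1=\frac{\tau}{2}+\frac{\tau^2}{3}+\frac{\tau^3}{4}+\cdots.
\label{Rinf}
\end{equation}
Our first result is that, for every $0<\tau<1$,
\begin{equation}
R(\tau)\leq K_{\mathrm{st}}(\tau)\leq\frac{\tau}{2(1-\tau)}.
\label{main1}
\end{equation}
In particular, $K_{\mathrm{st}}(\tau)=\tau/2+O(\tau^2)$.

To prove the upper bound, we first reduce a protocol to a single detection, following the method of Refs.~\cite{Classical,Unifying}. At any stage, let
\begin{equation}
\Gamma:=H(Y|TE)-H(Y|TX).
\end{equation}
By Eq.~(\ref{dilation}), Eve's state given $(X,Y,T)$ depends only on $(X,T)$. Hence $E$ can be prepared from $(X,T)$, and $\Gamma\geq 0$. Initially $\Gamma=0$. When Alice sends a pulse or a CC, the second term of $\Gamma$ is unchanged and the first cannot grow. When Bob sends a CC $t$, which is a function of $(Y,T)$, the value of $\Gamma$ drops by $H(t|TE)-H(t|TX)\geq 0$. Applying this identity to $t=S_B$, and using that $\Gamma$ would remain nonnegative, we see that the final value satisfies
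\begin{equation}
\Gamma\geq H(S_B|TE)-H(S_B|TX)\geq nR-o(n).
\label{final}
\end{equation}
The last step uses Fano's inequality and the continuity of the conditional entropy \cite{Winter}.

Thus only detections can increase $\Gamma$. Fix the values of $(Y,T)$ before a detection, and let $x$ now be the vector of all Eve's amplitudes so far. Given $x$, Bob's stored modes are in a coherent state of amplitude $\sqrt{\kappa}Fx$ plus a known vector, where the matrix $F$ is determined by $(Y,T)$. A new pulse replaces $F$ by $F\oplus 1$, an ancilla adds a row of zeros, and passive optics multiplies $F$ by a unitary. A detection removes a submatrix $L$ of at most $b$ rows, and we call
\begin{equation}
c:=\kappa\,\mathrm{Tr}(LL^{\dagger})
\end{equation}
its \textit{strength}. Since $\Vert F\Vert\leq 1$, we have $c\leq b\kappa$. Since each pulse adds one unit to $\mathrm{Tr}(FF^{\dagger})$, the strengths sum to at most $n\kappa$ along every history. A detection with outcome $Y'$ increases $\Gamma$ by the average over $(Y,T)$ of
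\begin{equation}
J:=H(Y'|E)-H(Y'|x),
\end{equation}
computed with the conditional law of $x$. Therefore, if all allowed detections satisfy $J\leq\gamma c$ for \textit{every} law of $x$, the capacity is at most $\gamma\kappa$. We can assume $c>0$, since otherwise $J=0$.

Next we turn the estimate of $J$ into a prediction problem for Eve. Let $Q_y(x)$ be the probability of the outcome $y$, and set $\rho:=\mathbb{E}|x\rangle\langle x|$ and $\rho_y:=\mathbb{E}[Q_y|x\rangle\langle x|]$. With $D(\sigma\Vert\rho):=\mathrm{Tr}\,\sigma(\ln\sigma-\ln\rho)$, we have
\begin{equation}
J=\sum_y\left[\mathbb{E}(Q_y\ln Q_y)-D(\rho_y\Vert\rho)\right].
\label{Jsum}
\end{equation}
For each $y$, choose a measurement on $E$ with outcome $k$, and a guess $G_y(k)\geq 0$ for $Q_y$. Monotonicity of the relative entropy gives $D(\rho_y\Vert\rho)\geq\mathbb{E}(\bar{Q}_y\ln\bar{Q}_y)$, where $\bar{Q}_y:=\mathbb{E}(Q_y|k)$. Introduce the nonnegative function
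\begin{equation*}
d(u,v):=u\ln(u/v)-u+v,
\end{equation*}
which is homogeneous of degree one. We have $\mathbb{E}\,d(Q_y,G_y)=\mathbb{E}(Q_y\ln Q_y-\bar{Q}_y\ln\bar{Q}_y)+\mathbb{E}\,d(\bar{Q}_y,G_y)$, so that
\begin{equation}
J\leq\sum_y\mathbb{E}\,d\left(Q_y(x),G_y(k)\right).
\label{guess}
\end{equation}
Notice that the measurement may be different for different $y$, because each term of Eq.~(\ref{Jsum}) is bounded separately.

The guesses are supplied by a theorem of learning theory. Braess and Sauer \cite{BS} proved that there are estimators $\hat{p}_m(k)$ of the bias $p$ of a coin, based on the number $k$ of heads in $m$ tosses, such that
\begin{equation*}
\lim_{m\rightarrow\infty}m\sup_{0\leq p\leq 1}\mathbb{E}\left[d(p,\hat{p}_m)+d(1-p,1-\hat{p}_m)\right]=\frac{1}{2}.
\end{equation*}
The bracket is the binary relative entropy. Pass to a subsequence on which $m\hat{p}_m(k)$ has a limit $\hat{\lambda}(k)\in[0,\infty]$ for every $k$. Setting $p=\lambda/m$, dropping the second term and using Fatou's lemma, we get
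\begin{equation}
\sum_{k=0}^{\infty}\frac{e^{-\lambda}\lambda^k}{k!}\,d(\lambda,\hat{\lambda}(k))\leq\frac{1}{2}\quad\text{for all }\lambda\geq 0.
\label{poisson}
\end{equation}
This also forces $0<\hat{\lambda}(k)<\infty$. The estimator does not depend on any prior, which is why arbitrary modulations can be treated.

Consider now a standard detector, for which $L$ is a single row. By passive optics and a displacement, Eve can isolate a mode in a state $|\zeta\rangle$ such that the detector's input is $|\sqrt{c}\,\zeta\rangle$. If Bob counts photons, Eve counts too, and her result $k$ is Poisson with mean $\lambda=|\zeta|^2$. Let $G_y(k)$ be the probability that $y$ would have if Bob's count had mean $c\hat{\lambda}(k)$. By data processing, $\sum_y d(Q_y,G_y)$ is at most the relative entropy between the two Poisson laws, which equals $c\,d(\lambda,\hat{\lambda}(k))$. Then Eqs.~(\ref{guess}) and~(\ref{poisson}) give $J\leq c/2$. If Bob homodynes, Eve measures the same quadrature. In units of the vacuum noise, her result $k$ and Bob's result are Gaussian with unit variance and means $q$ and $\sqrt{c}\,q$, respectively. Guessing the mean $\sqrt{c}\,k$ costs the relative entropy $c(q-k)^2/2$, whose average is again $c/2$. This proves Eq.~(\ref{main1}).

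One may suspect that the factor $1/2$ is a defect of these two detectors. In order to exclude this, we study $K_b$ and also a second class, modeled on the key-distillation protocols of Ref.~\cite{PGBL}. In a \textit{collective protocol}, Alice's amplitudes form independent blocks of at most $b$ pulses, with arbitrary laws. Bob applies one arbitrary POVM to all his $n$ modes before any CC, and unlimited two-way CC follows. We denote the corresponding capacity by $K_b^{\otimes}(\tau)$. It covers every protocol with such a modulation and a single feedback CC, even if Bob has a quantum computer. Our second result is the following. If $\kappa\leq 1/e$ and
\begin{equation*}
\delta:=[b\kappa\ln(1/\kappa)]^{1/4}\leq 1/2,
\end{equation*}
then both capacities satisfy
\begin{equation}
R(\tau)\leq K_b(\tau),\,K_b^{\otimes}(\tau)\leq\left(\tfrac{1}{2}+32\delta\right)\kappa.
\label{main2}
\end{equation}
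They are therefore asymptotic to $\tau/2$ when $\tau\rightarrow 0$ with $b\tau\ln(1/\tau)\rightarrow 0$.

The proof rests on the inequality
\begin{equation}
J\leq\left(\tfrac{1}{2}+32\delta\right)c,
\label{oneshot}
\end{equation}
which we now derive for every POVM on $b$ modes and every law of $x$. The idea is that, once Eve has located $x$ roughly, Bob's state is almost a superposition of the vacuum and one photon. On such states, each outcome of a rank-one POVM behaves like the click of a displaced photon counter.

Let Eve heterodyne a fraction $\delta$ of each of her modes. She obtains an estimate $z$ of $x$, whose error is independent of $x$ and circular Gaussian with variance $1/\delta$ per mode, and she keeps $|\sqrt{1-\delta}\,x\rangle$. This cannot decrease $H(Y'|E)$, and $z$ is independent of $Y'$ given $x$. We can thus apply Eq.~(\ref{guess}) for each $z$ and then average. Absorbing a $z$-dependent displacement into the POVM, we take Bob's state to be $|\beta\rangle$, with $\beta:=\sqrt{\kappa}L(x-z)$. Unconditionally, $\beta$ is a centered circular Gaussian vector with $\mathbb{E}|\beta|^2=c/\delta$, so that
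\begin{equation}
\mathbb{E}|\beta|^4\leq 2c^2/\delta^2.
\label{fourth}
\end{equation}
We can also assume that the POVM consists of countably many nonzero rank-one elements $|w_y\rangle\langle w_y|$ \cite{NoteRank}.

Denote the one-photon states by $|1_j\rangle$, and write
\begin{equation*}
|\beta\rangle=|0\rangle+\sum_{j=1}^{b}\beta_j|1_j\rangle+|r\rangle.
\end{equation*}
Put $u=|\beta|^2$, and let $\hat{n}$ be the total photon number. Then $\langle r|r\rangle=(1+u)(1-e^{-u/2})^2+1-(1+u)e^{-u}$ and $\langle r|\hat{n}|r\rangle=u(1-e^{-u/2})^2+u(1-e^{-u})$. Consequently,
\begin{equation}
\langle r|r\rangle\leq 2|\beta|^4,\qquad\langle r|\hat{n}|r\rangle\leq 2|\beta|^4.
\label{rest}
\end{equation}
Accordingly $Q_y=|A_y+r_y|^2$, where $r_y:=\langle w_y|r\rangle$ and $A_y=a_y+v_y^{\dagger}x$ is affine in $x$. Completeness of the POVM on the one-photon space gives $\sum_y|v_y|^2=c$.

For each $y$ with $v_y\neq 0$, Eve isolates the mode along $v_y$, displaces it and counts photons, in such a way that $k$ is Poisson with mean $(1-\delta)|A_y|^2/|v_y|^2$. Her guess is
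\begin{equation*}
G_y(k):=\frac{|v_y|^2}{1-\delta}\hat{\lambda}(k)+c^2\pi_y,\qquad\pi_y:=\langle w_y|\omega|w_y\rangle,
\end{equation*}
where $\omega$ is the $b$-mode thermal state with $1/b$ photons per mode. If $v_y=0$, the first term is replaced by $|a_y|^2$. From $d(u,v+v')\leq d(u,v)+v'$ and Eq.~(\ref{poisson}), we obtain
\begin{equation}
\sum_y\mathbb{E}\,d(|A_y|^2,G_y)\leq\frac{c}{2(1-\delta)}+c^2.
\label{linear}
\end{equation}

To restore $r_y$, we use the inequality
\begin{equation}
\sqrt{d(Q_y,G_y)}\leq\sqrt{d(|A_y|^2,G_y)}+|r_y|\sqrt{2+\ln_+\frac{Q_y}{G_y}},
\label{lip}
\end{equation}
where $\ln_+:=\max\{\ln,0\}$. To check it, let $\psi(a):=\sqrt{d(a^2,G_y)}$ and $s:=\ln(a^2/G_y)$. Then
\begin{equation*}
\psi'(a)^2=\frac{s^2}{s-1+e^{-s}}\leq 2+\max\{s,0\},
\end{equation*}
because $e^{-s}\geq 1-s+s^2/2$ for $s\leq 0$, and $e^{-s}\geq(2-s)/(2+s)$ for $s\geq 0$. Move $a$ from $|A_y|$ to $\sqrt{Q_y}$, a distance of at most $|r_y|$. If $a$ increases, then $s\leq\ln(Q_y/G_y)$ along the way. If $a$ decreases, then $\psi$ can grow only where $s\leq 0$. Both cases give Eq.~(\ref{lip}).

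It remains to sum the last term of Eq.~(\ref{lip}). Fix $x$ and $z$ with $|r\rangle\neq 0$, and define the probability distributions $p_y:=|r_y|^2/\langle r|r\rangle$ and $p_y':=(Q_y+c^2\pi_y)/(1+c^2)$. Since $G_y\geq c^2\pi_y$, we have $\ln_+(Q_y/G_y)\leq\ln(p_y'/\pi_y)+\ln(1+c^{-2})$. Positivity and monotonicity of the relative entropy give
\begin{equation*}
\sum_y p_y\ln\frac{p_y'}{\pi_y}\leq\sum_y p_y\ln\frac{p_y}{\pi_y}\leq-\frac{\langle r|\ln\omega|r\rangle}{\langle r|r\rangle}.
\end{equation*}
Moreover, $-\ln\omega\leq 1+\hat{n}\ln(1+b)$. By Eqs.~(\ref{fourth}) and~(\ref{rest}),
\begin{equation}
\mathbb{E}\sum_y|r_y|^2\left(2+\ln_+\frac{Q_y}{G_y}\right)\leq\frac{4c^2\Lambda}{\delta^2},
\label{error}
\end{equation}
where $\Lambda:=3+\ln(1+c^{-2})+\ln(1+b)$. Now $c\ln(1+c^{-2})\leq 2c\ln(1+c^{-1})$, and the latter increases with $c$. Using $c\leq b\kappa$ and $1\leq b\leq 1/\kappa$, we find $c\Lambda\leq 3b\kappa[1+\ln(1+1/\kappa)]\leq 9\delta^4$, and also $c\leq\delta^4$. We insert Eq.~(\ref{lip}) in Eq.~(\ref{guess}) and apply Minkowski's inequality. With Eqs.~(\ref{linear}) and~(\ref{error}), this yields
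\begin{equation*}
\sqrt{J/c}\leq\sqrt{\frac{1}{2(1-\delta)}+\delta^4}+6\delta.
\end{equation*}
For $\delta\leq 1/2$, the expression under the root on the right is at most $1/2+9\delta/8$. Squaring gives Eq.~(\ref{oneshot}), and hence the bound on $K_b$.

In a collective protocol there is only one detection, so that Eq.~(\ref{final}) gives $nR-o(n)\leq J=I(Y':x|E)$. By continuity \cite{Winter}, we can round each block $x_i$ to finitely many values, which makes Eve's systems $E_i$ finite-dimensional. Then
\begin{align*}
J&=\sum_i I(Y':x_i|E_i\,x_{<i}E_{>i})\\
&=\sum_i I(Y'x_{<i}E_{>i}:x_i|E_i)\\
&\leq\sum_i I(Y'x_{\neq i}:x_i|E_i)=\sum_i I(Y':x_i|E_i\,x_{\neq i}).
\end{align*}
The first step is the chain rule, the second and fourth use the independence of the blocks, and the third is data processing. For fixed $x_{\neq i}$, Bob's POVM acts as a POVM on block $i$ alone, with strength equal to $\kappa$ times the size of the block. Applying Eq.~(\ref{oneshot}) to each term completes the proof of Eq.~(\ref{main2}).

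Our third result is exact at every transmission. Let $K_G(\tau,N)$ be the capacity of the collective protocols whose amplitudes are independent circular Gaussian variables with $\mathbb{E}|\alpha|^2=N$. For all $0<\tau<1$ and $N>0$, we have
\begin{equation}
K_G(\tau,N)=R(\tau,N).
\label{main3}
\end{equation}
In other words, heterodyne detection is optimal among all the POVMs that Bob can apply to his $n$ modes before hearing from Alice, and a single feedback CC is then as good as any two-way discussion.

This follows from an entropy inequality. Let $Z\in\mathbb{C}^n$ have as its density the Husimi function $\langle z|\sigma|z\rangle$ of a finite-energy state $\sigma$, with respect to $d^{2n}z/\pi^n$. Its differential entropy $h(Z)$ is the Wehrl entropy of $\sigma$, and Lieb's theorem \cite{Lieb} states that $h(Z)\geq n$. For any $\mu>0$, prepare $E$ in the coherent state $|\sqrt{\mu}Z\rangle$. We claim that
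\begin{equation}
\Delta(Z):=H(E)-h(Z)\leq n[g(\mu)-1].
\label{wehrl}
\end{equation}
Equality holds when $\sigma$ is a coherent state.

To deduce Eq.~(\ref{main3}), set $Z:=\sqrt{\tau+1/N}\,\alpha$, so that Eve holds $|\sqrt{\mu}Z\rangle$ with $\mu$ as in Eq.~(\ref{RN}). Given the outcome of a POVM element $W_y$, the density of $Z$ is proportional to
\begin{equation*}
e^{-|\alpha|^2/N}\langle\sqrt{\tau}\alpha|W_y|\sqrt{\tau}\alpha\rangle=\langle z|\theta^{\hat{n}}W_y\theta^{\hat{n}}|z\rangle,
\end{equation*}
where $\theta^2:=\tau N/(1+\tau N)<1$. After normalization, this is the Husimi function of a finite-energy state. We write $\Delta(Z|\cdot)$ for the average of $\Delta$ over conditional laws. Then
\begin{equation*}
J=I(Y':Z)-I(Y':E)=\Delta(Z|Y')-\Delta(Z).
\end{equation*}
Here $\Delta(Z)/n=g[(1-\tau)N]-1-\ln(1+\tau N)$. Therefore Eq.~(\ref{wehrl}) gives $J\leq nR(\tau,N)$, which proves Eq.~(\ref{main3}).

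We prove Eq.~(\ref{wehrl}) by combining subadditivity with a rotation of independent copies, a strategy familiar from classical Gaussian inequalities \cite{Rotation}. Conditioning a Husimi density on some of its coordinates gives another Husimi density, with finite energy on average. Together with Lieb's theorem, this makes all the entropies below finite. Split the modes into two groups. Expanding the definitions, we get
\begin{multline*}
\Delta(Z_1|Z_2)+\Delta(Z_2|Z_1)-\Delta(Z_1Z_2)=I(Z_1:Z_2)\\
-I(Z_1:E_2)-I(E_1:Z_2)+I(E_1:E_2).
\end{multline*}
Since $E_i$ is prepared from $Z_i$, the right-hand side equals $I(Z_1:Z_2|E_1E_2)$, which is nonnegative by strong subadditivity \cite{NoteSSA}. By induction,
\begin{equation}
\Delta(Z)\leq\sum_{i=1}^{n}\Delta(Z_i|Z_{\neq i}).
\label{subadd}
\end{equation}
It is thus enough to treat one mode. We can also take $\sigma$ pure, since the label $j$ of its spectral decomposition satisfies $I(j:E)\leq I(j:Z)$, that is, $\Delta(Z)\leq\Delta(Z|j)$. Finally, a displacement makes $\mathbb{E}Z=0$.

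The density is now $P(z)=|f(z)|^2e^{-|z|^2}$ with $f$ entire. Write $\partial$ and $\bar{\partial}$ for the derivatives in $z$ and $\bar{z}$, and let $\varphi_0:=-\bar{\partial}P/P$. In the Bargmann representation, multiplication by $z$ and differentiation are the adjoint ladder operators, so that
\begin{equation*}
\mathbb{E}|\varphi_0|^2=\int|\bar{z}f-f'|^2e^{-|z|^2}\frac{d^2z}{\pi}=\Vert zf\Vert^2-\Vert f'\Vert^2=1.
\end{equation*}
For a smooth and compactly supported $\varphi$, integration by parts gives $\mathbb{E}\,\partial\varphi=\mathbb{E}(\varphi\bar{\varphi}_0)$. Fix $\eta>0$. Approximating $\varphi_0$ in $L^2(P)$ and rescaling, we find such a $\varphi$ with
\begin{equation}
\mathbb{E}\,\partial\varphi=1,\qquad\mathbb{E}|\varphi|^2\leq 1+\eta.
\label{score}
\end{equation}

Take independent copies $Z_1,\ldots,Z_m$ of $Z$, with $m\geq 2$ a power of two. Let $U$ be a normalized Hadamard matrix with half of its columns multiplied by the imaginary unit. The vector $V_l:=\sum_jU_{lj}Z_j$ again has a Husimi density, because $U$ is implemented by passive optics, and $\Delta(V)=m\Delta(Z)$. We show that each $V_l$ can be estimated from the others almost as well as in the vacuum state. This is a version of the asymptotic efficiency of equivariant estimators \cite{Pitman}.

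Fix $l$ and write $u_j:=U_{lj}$, so that $|u_j|^2=1/m$ and $\sum_ju_j^2=0$. The variables $Z_j-\bar{u}_jV_l$ are functions of $V_{\neq l}$, and so is
\begin{equation*}
\hat{V}_l:=-\sum_ju_j\left[\varphi(Z_j-\bar{u}_jV_l)-\mathbb{E}\varphi\right].
\end{equation*}
Taylor's formula gives
\begin{align*}
V_l-\hat{V}_l={}&\sum_ju_j[\varphi(Z_j)-\mathbb{E}\varphi]\\
&+V_l\Big[1-\frac{1}{m}\sum_j\partial\varphi(Z_j)\Big]\\
&-\bar{V}_l\sum_ju_j^2\,\bar{\partial}\varphi(Z_j)+\xi,
\end{align*}
where $|\xi|\leq C|V_l|\min\{1,|V_l|/\sqrt{m}\}$ and $C$ depends only on $\varphi$. The first sum has mean square at most $1+\eta$. The coefficients of $V_l$ and $\bar{V}_l$ are bounded and have variance $O(1/m)$. Their means vanish by Eq.~(\ref{score}) and by $\sum_ju_j^2=0$. Hence the last three terms are bounded by $|V_l|$ times a bounded variable that tends to zero in probability. Since the variables $|V_l|^2$ are uniformly integrable \cite{NoteUI}, these terms tend to zero in mean square, uniformly in $l$.

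For large $m$ we therefore have $\mathbb{E}|V_l-\hat{V}_l|^2\leq 1+2\eta$ for every $l$. Given $V_{\neq l}$, displace the mode $E_l$ prepared from $V_l$ by $-\sqrt{\mu}\hat{V}_l$. Its mean photon number is then at most $\mu(1+2\eta)$ on average. Thermal states maximize the entropy at fixed energy and $g$ is concave, so $H(E_l|V_{\neq l})\leq g[\mu(1+2\eta)]$. Lieb's theorem gives $h(V_l|V_{\neq l})\geq 1$. Applying Eq.~(\ref{subadd}) to $V$, we get $\Delta(Z)\leq g[\mu(1+2\eta)]-1$, and $\eta\rightarrow 0$ proves Eq.~(\ref{wehrl}).

Two extensions are immediate. First, a thermal-loss channel with $\bar{n}$ environmental photons and scaled noise $\varepsilon:=2\bar{n}(1-\tau)<2\tau$ is a quantum-limited amplifier followed by a pure-loss channel of transmission $\tau-\varepsilon/2$. The amplifier turns a coherent state into a mixture of coherent states, whose independent noise can be included in $X$. The upper bounds in Eqs.~(\ref{main1}) and~(\ref{main2}) thus hold for this channel with $\tau$ replaced by $\tau-\varepsilon/2$. Second, in twin-field QKD \cite{TF} both users send coherent states to a relay with a standard receiver. If the total transmission is $\tau$, one of the two links has transmission at most $\sqrt{\tau}$. Merging the relay with the user of the other link, whose pulses become coherent ancillas, we bound the rate by $\sqrt{\tau}/[2(1-\sqrt{\tau})]$ for any finite constellations. At high loss this is half of the single-repeater bound \cite{Repeater}. We do not claim that these two extensions are tight.

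In conclusion, we have shown that the capacity of laser-based QKD over a pure-loss channel is asymptotically $0.72\tau$ bits per mode, for standard receivers and for the two wider classes of Eq.~(\ref{main2}). Gaussian modulation with heterodyne detection and reverse reconciliation is therefore already optimal to leading order in these classes. For that modulation, it is exactly optimal among all measurements that precede the CCs. The restrictions are part of these statements. For instance, collective decoding after a forward CC achieves $g(\tau N)-g[(1-\tau)N]$ \cite{DW}, which exceeds $R(\tau,N)$ for $\tau$ close to one. We have made no claim about nondestructive nonlinear measurements, or about measurements on very long blocks that are combined with long correlated codewords or with messages from Alice. A point-to-point experiment that aims to beat half of the repeaterless bound at high loss needs either a nonclassical source or a receiver beyond linear optics and photodetection.

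\begin{thebibliography}{99}
\bibitem{NoteRank} Write each POVM element as $W=\sum_jW^{1/2}|j\rangle\langle j|W^{1/2}$ in an orthonormal basis. A finite refinement $Y''$ of the outcome cannot decrease $J$, since $H(Y''|Y'E)\geq H(Y''|Y'x)$. Split off more and more terms. The probability $Q$ of the remainder tends to zero for each $x$, and its term in Eq.~(\ref{Jsum}) is at most $\mathbb{E}(Q\ln Q)-\mathbb{E}Q\ln\mathbb{E}Q$, which tends to zero. Hence $J$ is bounded by the sum in Eq.~(\ref{guess}) taken over the rank-one elements.
\bibitem{NoteSSA} Replace the classical registers $Z_i$ by finite partitions of their ranges, leaving $E_i$ unchanged. Strong subadditivity gives $I(Z_1E_1:Z_2E_2)+I(E_1:E_2)\geq I(Z_1E_1:E_2)+I(E_1:Z_2E_2)$. As the partitions are refined, each term increases to its finite value for the continuous variables.
\bibitem{NoteUI} Write each $Z_j$ as a bounded centered variable plus a centered variable of arbitrarily small variance. The first parts contribute to $V_l$ a term whose fourth moment is bounded uniformly in $l$ and $m$. The second parts contribute a term with the same small variance.
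\end{thebibliography}

\end{document}
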